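# Leave-m-out crossvalidation for the single-index model

Claude

*Autonomous unpublished manuscript*

## Summary

We study variable selection by leave-$m$-out crossvalidation when a single-index model is fitted by profile least squares with a safeguarded local linear smoother. We assume bounded covariates, subexponential errors, candidate models of bounded size, and conditions of smoothness and identifiability. A second-order expansion of the criterion is then proved for every training size $k=n-m$ that tends to infinity. For a fixed distribution with redundant covariates, the method is consistent if and only if $m/n\to1$. This corrects the theorem of Kong & Xia (2007), which asserts consistency when $m/n\to c\in[2/3,1)$, and disproves their conjecture of inconsistency at $c=1$. We also obtain the exact exponential rate of overfitting.

The unknown link does matter if test points are restricted to a fixed region. With independent errors, further smoothness and a non-orthogonality condition, redundant covariates are then rejected only if $k=o(n^{5/6})$, among splits with $m/n$ bounded away from zero. Without this restriction on the test points, a suitable $k$ gives consistency with $p\to\infty$ covariates, for $\log p=o(n)$ and coefficients exceeding a constant multiple of $(\log p/n)^{1/2}$.

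*Some key words:* Consistency; Crossvalidation; Local linear smoothing; Moderate deviation; Semiparametric model; Variable selection.

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of a covariate vector $X=(x_1,\ldots,x_p)^\top$ and a response $Y$ satisfying

$$Y=g(X^\top\theta^0)+\varepsilon,\qquad E(\varepsilon\mid X)=0. \tag{1}$$

Both the function $g$ and the unit vector $\theta^0$ are unknown. We wish to find the nonzero entries of $\theta^0$. Leave-$m$-out crossvalidation fits each candidate model to $k=n-m$ observations, tests it on the other $m$, and averages over the splits.

The method is well understood in linear regression. Shao (1993) established consistency for $k\to\infty$ and $k/n\to0$. Zhang (1993) and Shao (1997) showed that it acts like an information criterion with penalty $1+n/k$ per variable. Feng & Yu (2019) gave sufficient conditions for consistency over a growing list of generalized linear models with known link.

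The theory of Yang (2007) allows nonparametric procedures, but requires the ratio of their losses to stay away from one. It does not cover two correct single-index models, which share a smoothing error of order $k^{-4/5}$ and differ only at order $k^{-1}$. High-dimensional selection methods that avoid estimating $g$, such as those of Neykov et al. (2016) and Tang et al. (2023), allow growing model size. They rely on Gaussian covariates or a linearity condition on the design.

The closest work is that of Kong & Xia (2007). Suppose that $m/n\to c<1$ and that the error variance is constant. Their Theorem 1 states that the true model is preferred to one with $\delta$ redundant covariates with limiting probability

$$\mathrm{pr}\{\chi^2(\delta)>(2-3c)\delta/(1-c)\}. \tag{2}$$

They concluded that the method is consistent for $c\in[2/3,1)$, and conjectured that it is inconsistent for $c=1$.

We show in §3 that both conclusions must be reversed. The main step is an expansion with an exponentially small failure probability, valid from leave-one-out to arbitrarily slow growth of $k$. It is proved for an explicit estimator, without assuming a stochastic expansion. In §4 we show that trimming the test set can create a phase transition at $k\asymp n^{5/6}$, caused by the smoothing bias. In §5 we let $p$ grow and the coefficients shrink. Assumptions and proofs are in the Appendix.

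## 2. Candidate models and parameter estimation

Let $\alpha_0$ be the support of $\theta^0$ and $d_0$ its cardinality. Fix an integer $D$ with $d_0<D\le p$. The candidate models are the nonempty sets $\alpha\subseteq\{1,\ldots,p\}$ of cardinality $d_\alpha\le D$. We write $\alpha\supset\alpha_0$ for strict inclusion. Unless stated otherwise, $p$ and the distribution of $(X,Y)$ may depend on $n$. Throughout, $k\to\infty$ and $L=(\log k)^2$.

Some training sets may have too few observations near a test point for a local linear fit to exist. We therefore safeguard the smoother, in the spirit of Seifert & Gasser (1996). Let $Y^*=\max\{-L,\min(Y,L)\}$ and $\omega(t)=1/\cosh t$. Fix an infinitely differentiable function $\gamma\ge1/2$ on $[0,\infty)$ with $\gamma(z)=z$ for $z\ge1$. For a training set $T$, a kernel $K$ and a bandwidth $h$, put

$$t_j=\frac{X_j^\top\theta-v}{h},\qquad N_r=\sum_{j\in T}K(t_j)t_j^r,\qquad N=1+\sum_{j\in T}\omega(t_j),$$

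and estimate the link by

$$G_T(v,\theta)=\sum_{j\in T}w_jY_j^*,\qquad w_j=\frac{K(t_j)(N_2-N_1t_j)}{L^{-1}N^2\,\gamma\{L(N_0N_2-N_1^2)/N^2\}}. \tag{3}$$

These are the ordinary local linear weights whenever $N_0N_2-N_1^2\ge N^2/L$.

Write $F_T(x,\theta)=G_T(x^\top\theta,\theta)$ and

$$Q_{T,S}(\theta)=|S|^{-1}\sum_{i\in S}\{Y_i^*-F_T(X_i,\theta)\}^2 .$$

The estimator $\hat\theta_{\alpha,T}$ is any measurable minimizer of $Q_{T,T}$ over the unit vectors supported on $\alpha$. This is a version of the profile least squares method of Ichimura (1993) and Härdle et al. (1993).

Let $U=X^\top\theta^0$, $\mu(u)=E(X\mid U=u)$ and

$$V=V(X)=g'(U)\{X-\mu(U)\},\qquad W=E(VV^\top),\qquad \Sigma=E(\varepsilon^2VV^\top).$$

Form $W_\alpha$ by setting the rows and columns of $W$ outside $\alpha$ to zero, and let $W_\alpha^+$ be its Moore–Penrose inverse. For $\alpha\supset\alpha_0$ define

$$\delta_\alpha=d_\alpha-d_0,\qquad \Pi_\alpha=W_\alpha^+-W_{\alpha_0}^+,\qquad \tau_\alpha=\mathrm{tr}(\Pi_\alpha\Sigma).$$

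Under our assumptions, $W_\alpha^+Wa=a$ for every $a\perp\theta^0$ supported on $\alpha$. Hence $\Pi_\alpha W\Pi_\alpha=\Pi_\alpha$, and $\Pi_\alpha$ is nonnegative definite of rank $\delta_\alpha$. The nonzero eigenvalues $\lambda_{\alpha,1}\ge\cdots\ge\lambda_{\alpha,\delta_\alpha}$ of $\Pi_\alpha\Sigma$ are bounded away from zero and infinity. They all equal $\sigma^2$ if $E(\varepsilon^2\mid X)=\sigma^2$.

## 3. Selection by leave-m-out crossvalidation

Let $\mathrm{ave}_T$ denote the average over all sets $T$ of $k$ observations. The selected model $\hat\alpha$ minimizes

$$\mathrm{CV}_\alpha=\mathrm{ave}_T\,Q_{T,T^c}(\hat\theta_{\alpha,T}). \tag{4}$$

Put $\xi=\{Y^*-E(Y^*\mid X)\}V$, and let $\bar\xi$ be its mean over all $n$ observations.

**Theorem 1.** *Suppose Assumptions A1–A5 hold. There is a constant $C$ such that, for all $n>k\ge C$ and each candidate $\alpha\supset\alpha_0$, with probability at least $1-C\exp(-Ln/k)$,*

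$$\Big|\mathrm{CV}_\alpha-\mathrm{CV}_{\alpha_0}-\Big(\frac1k+\frac1n\Big)\tau_\alpha+\bar\xi^\top\Pi_\alpha\bar\xi\Big|\le L^Ck^{-11/10}. \tag{5}$$

No relation between $k$ and $n$ is imposed, so (5) describes every splitting ratio.

**Theorem 2.** *Suppose Assumptions A1–A5 hold and $\alpha\supset\alpha_0$.*

(i) *If the distribution is fixed, $m\ge1$ and $m/n\to c\in[0,1)$, then, with independent standard normal $z_j$,*

$$\mathrm{pr}(\mathrm{CV}_\alpha>\mathrm{CV}_{\alpha_0})\to\mathrm{pr}\Big(\sum_j\lambda_{\alpha,j}z_j^2<\frac{2-c}{1-c}\,\tau_\alpha\Big)<1. \tag{6}$$

*For constant error variance the limit is $\mathrm{pr}\{\chi^2(\delta_\alpha)<(2-c)\delta_\alpha/(1-c)\}$.*

(ii) *If $m/n\to1$, then, uniformly in $\alpha$,*

$$\log\mathrm{pr}(\mathrm{CV}_\alpha\le\mathrm{CV}_{\alpha_0})=-\{1+o(1)\}\frac{n\tau_\alpha}{2k\lambda_{\alpha,1}}. \tag{7}$$

(iii) *Let the distribution be fixed and $m/n\to c\in(0,1]$. For $\beta=\alpha_0$ and $\beta=\alpha$, replace $\hat\theta_{\beta,T}$ by any unit vectors supported on $\beta$ such that, in probability,*

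$$\mathrm{ave}_T\;k^{5/2}\Big\|\hat\theta_{\beta,T}-\theta^0-k^{-1}W_\beta^+\sum_{j\in T}\varepsilon_jV_j\Big\|^5\to0 . \tag{8}$$

*Then (6) holds if $c<1$, and $\mathrm{pr}(\mathrm{CV}_\alpha>\mathrm{CV}_{\alpha_0})\to1$ if $c=1$.*

**Corollary 1.** *For a fixed distribution, under Assumptions A1–A5, $\mathrm{pr}(\hat\alpha=\alpha_0)\to1$ if and only if $m/n\to1$.*

With one redundant covariate, (6) equals 0.843 at $c=0$ and 0.954 at $c=2/3$, whereas (2) gives 0.157 and 1. The disagreement comes from a sign. Expansion (A1) of Kong & Xia (2007) has $\mu-x$ where least squares gives $x-\mu$, and this carries over to the cross term $T_1$ in their proof. Reversing that term changes the expression $3\chi^2(d)+(3c-2)d/(1-c)$ in their (A2), where $d=d_\alpha-1$, to $-\chi^2(d)+(2-c)d/(1-c)$. This agrees with (6).

Kong & Xia use the minimum average variance estimator of Xia et al. (2002), and assume that the remainder in its expansion is uniformly small over all splits. With the sign corrected, their assumption implies (8). We do not verify (8) separately for that estimator. Their bandwidth $h\propto n^{-1/5}$ is covered for $c<1$, and also for $c=1$ when, for example, $k=\lfloor n/\log n\rfloor$.

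It is not necessary to use all splits. The losses are bounded by a power of $L$. By Hoeffding's inequality, an average over $nk^2$ independent random splits therefore differs from (4) by more than $k^{-11/10}$ with probability at most $2\exp(-Ln/k)$. Our conclusions thus extend to this Monte Carlo version.

## 4. Selection with a trimmed test set

Boundary effects are often avoided by testing only at points of a set $A$. Kong & Xia (2007) do this in a way that discards a vanishing fraction of the test points, and (4) discards none. Discarding a fixed fraction can change the answer.

Let $\mathrm{CV}^A_\alpha$ be (4) with the $i$th test loss multiplied by $1(X_i\in A)$, the fitted models being unchanged. With $K_1=\int t^2K(t)\,dt$, put

$$\zeta=K_1E\{1(X\in A)g''(U)V\},\qquad W^A=E\{1(X\in A)VV^\top\}.$$

Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Suppose Assumptions A1–A6 hold for a fixed distribution, $h\asymp k^{-1/5}$ and $\liminf m/n>0$. If $\alpha\supset\alpha_0$ and $\Pi_\alpha\zeta\neq0$, then $\mathrm{tr}(\Pi_\alpha W^A)>0$ and*

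$$\mathrm{pr}(\mathrm{CV}^A_\alpha>\mathrm{CV}^A_{\alpha_0})=\Phi\Big\{\frac{\sigma\,\mathrm{tr}(\Pi_\alpha W^A)}{(\zeta^\top\Pi_\alpha\zeta)^{1/2}}\,\frac{n^{1/2}}{kh^2}\Big\}+o(1).$$

*In particular, this probability tends to $1$ if and only if $k=o(n^{5/6})$, and it tends to $1/2$ if $k/n^{5/6}\to\infty$.*

Without trimming, the smoothing error is orthogonal to $V$, because $E(V\mid U)=0$. Trimming can destroy this orthogonality. The bias of order $h^2$ then multiplies the average index error of order $n^{-1/2}$, and their product competes with the penalty $1/k$.

For example, the theorem applies when $X$ is uniform on $[-1,1]^2$, $Y=\exp(x_1)+\varepsilon$ with an independent normal error, and $A=[-1/2,1/2]\times[0,1]$. With $k=\lfloor n^{9/10}\rfloor$, criterion (4) is consistent. Its trimmed version prefers $\{1,2\}$ to $\{1\}$ with limiting probability $1/2$.

## 5. Selection among many covariates

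Put

$$b=\min_{a\in\alpha_0}|\theta^0_a|,\qquad \rho=\min_{\alpha\supset\alpha_0}\frac{\tau_\alpha}{\delta_\alpha\lambda_{\alpha,1}}\in[1/D,1].$$

For constant error variance, $\rho=1$.

**Theorem 4.** *Suppose Assumptions A1–A5 hold.*

(i) *There is a constant $C_*$ such that $\mathrm{pr}(\hat\alpha=\alpha_0)\to1$ whenever*

$$k/n\to0,\qquad \limsup\frac{2k\log p}{\rho n}<1,\qquad kb^2\ge C_*.$$

*Suppose further that the redundant covariates are independent of each other and jointly independent of $Y$ and the relevant covariates. Then $\rho=1$ and the following statements hold.*

(ii) *If $p\to\infty$ and $\liminf 2k\log p/n>1$, then $\mathrm{pr}(\hat\alpha=\alpha_0)\to0$.*

(iii) *If $\log p\le n^{1/13}$, $\liminf m/n>0$ and $kb^2\to\infty$, then*

$$\mathrm{pr}(\hat\alpha=\alpha_0)=\big[\mathrm{pr}\{\chi^2(1)<1+n/k\}\big]^{p-d_0}+o(1).$$

The critical value of $n/k$ is thus the penalty $2\log p$ familiar from linear regression (Foster & George, 1994). If $p\to\infty$ and $\log p=o(n)$, the choice $k=\lfloor n/(3D\log p)\rfloor$ is consistent as soon as $b^2\ge C\log p/n$. The link need not be monotone, and $\mu$ need not be linear.

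A standard argument shows that no method can improve this order for $b$. Let $x_1$ have the semicircle density on $[-1,1]$. For $a\ge2$, let $x_a$ be $(1-x_1^2)^{1/2}$ times independent uniform variables on $[-1,1]$. Consider the $p-1$ models

$$Y=(1-b^2)^{1/2}x_1+bx_a+\varepsilon\qquad(a=2,\ldots,p),$$

with $b\le1/2$ and independent standard normal errors. Each $(x_1,x_a)$ is uniform on the disc, and Assumptions A1–A4 hold uniformly. The pairwise Kullback–Leibler divergences of the samples are at most $nb^2$. By Fano's inequality, any selector has average success probability at most $(nb^2+\log2)/\log(p-1)$.

## Appendix

### Assumptions and proofs

The constant $C$ in the assumptions does not depend on $n$. The set $\beta$ ranges over the supersets of $\alpha_0$ with at most $2D$ elements.

*Assumption* A1. Almost surely, $\max_a|x_a|\le C$, $E\{\exp(|\varepsilon|/C)\mid X\}\le C$ and $E(\varepsilon^2\mid X)\ge1/C$.

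*Assumption* A2. The support of $U$ is an interval $I$ of length at least $1/C$. For all $u\in I$ and $r>0$, $\mathrm{pr}(|U-u|\le2r)\le C\,\mathrm{pr}(|U-u|\le r)$.

*Assumption* A3. On $I$, the functions $g,g',g''$ are continuous and bounded by $C$, and each component of $\mu$ has Lipschitz constant at most $C$.

*Assumption* A4. For all measurable $\phi$, unit vectors $\theta$ supported on $\beta$, and vectors $a\perp\theta^0$ supported on $\beta$,

$$E\{g(U)-\phi(X^\top\theta)\}^2\ge C^{-1}\min_\pm\|\theta\pm\theta^0\|^2,\qquad a^\top Wa\ge C^{-1}\|a\|^2 .$$

*Assumption* A5. The kernel is a symmetric density with $K(0)>0$ and four continuous derivatives, and $|K^{(r)}(t)|\le Ce^{-2|t|}$ for $0\le r\le4$. All models use the same nonrandom bandwidth, with $L^{-C}\le kh^5\le L^C$.

*Assumption* A6, used only in Theorem 3. The error is independent of $X$ and has variance $\sigma^2$. The derivative $\mu'$ is Lipschitz, and $U$ has a positive continuous density in the interior of $I$. The fixed set $A$ satisfies $\{x^\top\theta^0:x\in A\}\subseteq I_0$ for a compact interval $I_0$ in that interior.

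Assumption A2 allows the density of $U$ to vanish like a power at the endpoints. Assumption A4 holds if the covariates in $\beta$ have a density bounded below on a ball of fixed radius on which $|g'(x^\top\theta^0)|$ is bounded below. To see this, integrate along the chords parallel to $\theta^0-(\theta^\top\theta^0)\theta$ and to $a$, respectively. For independent uniform covariates and fixed $\theta^0$, the function $\mu$ is bounded, continuous and piecewise rational. Assumptions A2–A4 then hold for every twice continuously differentiable link that is not constant on $I$. Assumption A5 allows the Gaussian kernel and smooth compactly supported kernels.

**Notation.** From now on, $C$ and $c_0$ are large and small positive constants that may change between occurrences. We write $y\lesssim x$, or $y=\tilde O(x)$, if $\|y\|\le L^Cx$ for all large $k$. Thus $k^{-1}$ and $h^5$ are interchangeable in such bounds. Let $P_Sf$ be the average of $f$ over a set $S$ of observations, $P_nf$ its full-sample average, and $Pf$ its expectation with $f$ held fixed.

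Fix $\beta$ and discard all other coordinates. Put

$$\Delta=\theta-\theta^0,\qquad \mathcal B=\{\theta:\|\Delta\|\le h^{5/4}\},\qquad \eta=Y^*-g(U).$$

By Assumption A1, $|\eta|\le2L$, and each of $E(\eta\mid X)$, $\eta V-\xi$ and $\mathrm{var}(\xi)-\Sigma$ is $O(k^{-10})$. We absorb terms of this origin into remainders without comment. Since $F_T(x,-\theta)=F_T(x,\theta)$, we take $\theta^\top\theta^0\ge0$ for unit vectors. As $V^\top\theta^0=0$, such vectors satisfy $\Delta^\top W\Delta\ge c_0\|\Delta\|^2$.

Let $I^+$ be a $Ch^{5/4}$-neighbourhood of $I$ containing $X^\top\theta$ for all $\theta\in\mathcal B$. On $I^+$ define

$$M(v)=1+k\,\mathrm{pr}(|U-v|\le h),\qquad \nu(v)=h^2+M(v)^{-1/2}.$$

Iterating Assumption A2 gives, for $v,v'\in I^+$ and $\theta\in\mathcal B$,

$$M(v')\le C(1+|v-v'|/h)^CM(v),\qquad kP\omega\{(X^\top\theta-v)/h\}\asymp M(v)-1. \tag{A1}$$

Partition $I^+$ into $O(1/h)$ cells $J$ of length between $h/2$ and $h$. Let $M_J$ and $\nu_J$ be the values at their midpoints. Since $\sum_JM_J=O(k)$, the Cauchy–Schwarz inequality gives

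$$\frac1k\sum_JM_J^{1/2}\lesssim h^2,\qquad \frac1k\sum_JM_J^{1/2}\nu_J\lesssim h^4,\qquad \frac1k\sum_JM_J\nu_J^2\lesssim h^4. \tag{A2}$$

Let $\partial^r$ denote any partial derivative of order $r$ in $(v,\theta)$, where $0\le r\le3$. The symbol $\nabla$ denotes the gradient in $\theta$ with $x$ fixed. For every sample and all $(v,\theta)$,

$$(1+t_j^2)\partial^rw_j\lesssim\frac{\omega(t_j)}{h^rN},\qquad \partial^rG_T\lesssim h^{-r},\qquad \partial^r(G_{T\cup\{i\}}-G_T)\lesssim\frac{\omega(t_i)}{h^rN}. \tag{A3}$$

Indeed, $\partial^rN$ and $\partial^rN_l$ are $O(h^{-r}N)$, and $\gamma\ge1/2$. Hence

$$w_j=a_0K(t_j)+a_1t_jK(t_j),\qquad \partial^ra_l\lesssim h^{-r}/N, \tag{A4}$$

with $a_0,a_1$ free of $j$. This gives the first two bounds. For the third, give observation $i$ a weight $z\in[0,1]$ in every sum and differentiate in $z$. This contributes a factor $\tilde O\{\omega(t_i)/N\}$, while $N$ changes by at most a factor of two.

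**Regular sets.** Let $\mathcal C$ be the class of functions of $v$ obeying the middle bound in (A3), on a fixed bounded interval containing $X^\top\theta$ for all unit $\theta$. Let $\psi$ range over products of at most four factors taken from $\eta$ and the components of $X$, $X-\mu(U)$, $V$ and $\xi$. The empty product is included. Call a set $S$ *regular* if

$$(P_S-P)\psi\lesssim k^{-1/2}, \tag{R1}$$

$$(P_S-P)\{\psi\,\phi(X^\top\theta)\}\lesssim k^{-1}\sum_JM_J^{1/2}\sup_J(|\phi|+h|\phi'|), \tag{R2}$$

$$P_S(d^2-2\eta d)-Pd^2\lesssim h^{3/2}(Pd^2)^{1/2}+h^3. \tag{R3}$$

Here (R2) is required for all Lipschitz $\phi$ and all $\theta\in\mathcal B$. Condition (R3) is required for all $d=\phi(X^\top\theta)-g(U)$ with $\phi\in\mathcal C$ and $\|\theta\|=1$.

The implicit power of $L$ is fixed. After enlarging it, regularity survives the deletion of one point from a set of size $k+1$. Also,

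$$P_{T^c}=(nP_n-kP_T)/m,$$

so $T^c$ is regular if $T$ and the full sample are regular and $m\ge c_0n$.

**Lemma A1.** *There is an event $\mathcal E$, of probability at least $1-C\exp(-Ln/k)$, on which the full sample is regular and the proportions of irregular subsets of sizes $k$ and $k+1$ are at most $Ce^{-L}$.*

*Proof.* Consider a finite class $\mathcal F$ of functions bounded by $B$, and put $t=L+\log|\mathcal F|$. Apply Bernstein's inequality to each $f$ and $f^2$, with exponent $tn/k$. Outside an event of probability $4\exp(-Ln/k)$, all $f\in\mathcal F$ satisfy

$$|(P_n-P)f|\le C\{(tPf^2/k)^{1/2}+Bt/k\},\qquad P_nf^2\le2Pf^2+CB^2t/k .$$

Condition on such a sample. Convex functions of a sum have no larger expectation under sampling without replacement than with replacement (Hoeffding, 1963, Theorem 4). Bernstein's inequality therefore applies to a random subset $S$, with exponent $t$. Consequently the first bound also holds for $P_S-P$, apart from a proportion $2e^{-L}$ of subsets.

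We use this for two classes. For the first, cut each cell into $k^2$ equal pieces. Take the functions $\psi$ and $\psi1(X^\top\theta\in J')$, where $J'$ is a union of consecutive pieces of one cell $J$ and $\theta$ belongs to a $k^{-2}$-net of $\mathcal B$. Here $t\lesssim1$, which gives (R1). Since $\mathrm{pr}(X^\top\theta\in J)\le M_J/k$, the functions with indicators have deviations $\tilde O(M_J^{1/2}/k)$. Replace $\phi$ by a step function on the pieces and sum by parts within each cell. This gives (R2), because discretizing $\phi$ and $\theta$ costs only $\tilde O(k^{-2}\sup|\phi'|)$.

For the second class, recall that functions on a bounded interval with derivatives of orders $0,\ldots,3$ bounded by $R$ have a uniform $\epsilon$-net of log-cardinality $O\{(R/\epsilon)^{1/3}\}$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Take $f=d^2-2\eta d$, with $\phi$ in an $h^3$-net of $\mathcal C$ and $\theta$ in an $h^6$-net of the sphere. Then $t\lesssim h^{-2}$ and $Pf^2\lesssim Pd^2$, and the discretization error is $\tilde O(h^3)$. This proves (R3). □

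All losses are $\tilde O(1)$ by (A3), and $e^{-L}$ is smaller than every power of $1/k$. On $\mathcal E$, irregular subsets can therefore be neglected in averages. The next three lemmas are deterministic.

If $S$ is regular and $|\kappa|+|\kappa'|\le C\omega$, then (R2) and (A1) give

$$(P_S-P)\big[\psi\,\kappa\{(X^\top\theta-v)/h\}\big]\lesssim M(v)^{1/2}/k\qquad(v\in I^+,\ \theta\in\mathcal B). \tag{A5}$$

In particular $P_S1(U\in J)\lesssim M_J/k$, so $P_S\nu^2(U)\lesssim h^4$ by (A2).

**Lemma A2.** *Let $T$ be regular, of size $k$ or $k+1$. Let $\theta\in\mathcal B$ and $v\in I^+$. Then $N\lesssim M(v)\lesssim N$, and the following bounds hold.*

(a) *For $x$ in the support of $X$ and $u=x^\top\theta^0$,*

$$F_T(x,\theta)-g(u)\lesssim\nu(u)+\|\Delta\|,\qquad \nabla F_T(x,\theta)-V(x)\lesssim\{\nu(u)+\|\Delta\|\}/h .$$

(b) *For $r=2,3$, $\partial^rG_T(v,\theta)\lesssim h^{-r}\{h+\nu(v)\}$.*

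(c) *At $\theta=\theta^0$, each of the functions $\phi=G_T-g$, $\phi=h(\partial_vG_T-g')$ and $\phi=h(\partial_\theta G_T+g'\mu)$ satisfies $|\phi|+h|\phi'|\lesssim\nu$ on $I$.*

*Proof.* By (A5), $N$ and the $N_r$ differ from their population values by $\tilde O(M^{1/2})$. With (A1) and $N\ge1$, this proves the comparison of $N$ and $M$.

Fix $u\in I$ and let $|v-u|\le Ch^{5/4}$. Choose a small $s>0$ with $K\ge c_0$ on $[-4s,4s]$. The interval $I$ contains $[u,u+3sh]$ or $[u-3sh,u]$. By Assumption A2, each outer third of that interval has probability at least $c_0\{M(u)-1\}/k$. For independent copies $t,t'$ of $(X^\top\theta-v)/h$, it follows that

$$N_0N_2-N_1^2=\tfrac12|T|^2E\{K(t)K(t')(t-t')^2\}+\tilde O(M^{3/2})\ge c_0(M-1)^2-L^CM^{3/2}.$$

Thus the safeguard in (3) is inactive if $M(u)$ exceeds a suitable power of $L$. Otherwise $1\lesssim\nu(u)$, and (a)–(c) follow from (A3).

When the safeguard is inactive, $\sum w_j=1$ and $\sum w_jX_j^\top\theta=v$. Put

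$$R_j=g(U_j)-g(u)-g'(u)(U_j-u),\qquad B_1=\sum_jw_j\{X_j-\mu(u)\},\qquad B_2=\sum_jw_j(R_j+\eta_j).$$

With $u$ held fixed, we have the identity

$$G_T(v,\theta)=g(u)+g'(u)\{v-u-\Delta^\top\mu(u)-\Delta^\top B_1\}+B_2. \tag{A6}$$

We claim that

$$\partial^rB_1\lesssim h^{-r},\qquad \partial^rB_2\lesssim h^{-r}\nu,\qquad \partial_v^lB_1\big|_{\theta=\theta^0}\lesssim h^{-l-1}\nu\quad(l=0,1).$$

The first bound follows from (A3). So does the part of the second that involves $R_j$, since $|R_j|\le Ch^2(1+t_j^2)$. By (A4), the remaining part is a combination of sums $\sum_j\eta_j\psi_0(X_j)\kappa(t_j)$, with $\psi_0$ a monomial and coefficients $\tilde O(h^{-r}/M)$. Each sum is $\tilde O(M^{1/2})$ by (A5).

For the third bound, split $X_j-\mu(u)$ into $X_j-\mu(U_j)$ and $\mu(U_j)-\mu(u)$. The former has conditional mean zero given $U_j$, and contributes $\tilde O(h^{-l}M^{-1/2})$ by (A5). The latter contributes $\tilde O(h^{1-l})$ by (A3).

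Differentiating (A6) now gives (b) and (c). At $v=x^\top\theta$ it reads

$$F_T=g(u)+\Delta^\top V(x)-g'(u)\Delta^\top B_1+B_2.$$

Here $B_1\lesssim(\nu+\|\Delta\|)/h$ by the mean value theorem, and (a) follows. □

**Lemma A3.** *Let $T$ be as in Lemma A2, let $S$ be any regular set, and write $Q=Q_{T,S}$. For $\theta\in\mathcal B$,*

$$\nabla Q(\theta^0)=-2P_S\xi+\tilde O(h^3),\qquad \nabla^2Q(\theta)=2W+\tilde O(h+\|\Delta\|/h), \tag{A7}$$

*and hence*

$$Q(\theta)-Q(\theta^0)=\Delta^\top W\Delta-2\Delta^\top P_S\xi+\tilde O(h^3\|\Delta\|+h\|\Delta\|^2+\|\Delta\|^3/h). \tag{A8}$$

*For every unit vector $\theta$ with $\theta^\top\theta^0\ge0$,*

$$Q(\theta)-Q(\theta^0)\ge c_0\|\Delta\|^2-L^Ch^3. \tag{A9}$$

*Proof.* Write $F=F_T$ and $g=g(U)$. At $\theta^0$,

$$-\tfrac12\nabla Q=P_S\eta V+P_S\eta(\nabla F-V)+P_S(g-F)V+P_S(g-F)(\nabla F-V), \tag{A10}$$

where $\nabla F-V=X(\partial_vG_T-g')+(\partial_\theta G_T+g'\mu)$. The population version of the second term is negligible. That of the third vanishes, since $E(V\mid U)=0$. Extend the functions in Lemma A2(c) as constants outside $I$. Then (R2) and (A2) bound these two terms by $\tilde O(h^3)$ and $\tilde O(h^4)$. The fourth term is $\tilde O(P_S\nu^2/h)=\tilde O(h^3)$.

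Next,

$$\tfrac12\nabla^2Q=P_S\nabla F\nabla F^\top+P_S(F-g)\nabla^2F-P_S\eta\nabla^2F .$$

By Lemma A2, the $L_2(P_S)$ norms of $F-g$, $\nabla F-V$ and $\nabla^2F$ are, respectively,

$$\tilde O(h^2+\|\Delta\|),\qquad \tilde O(h+\|\Delta\|/h),\qquad \tilde O(1/h).$$

With (R1), this handles the first two terms. The entries of $\nabla^2F$ are sums of monomials in $X$ times $\partial^2G_T(X^\top\theta,\theta)$. By (R2), Lemma A2(b) and (A2), the last term is therefore

$$\tilde O\Big\{k^{-1}h^{-2}\sum_JM_J^{1/2}(h+\nu_J)\Big\}=\tilde O(h).$$

Finally, put $d_\theta=F_T(X,\theta)-g(U)$. By (R3),

$$Q(\theta)-Q(\theta^0)\ge\tfrac12Pd_\theta^2-2Pd_{\theta^0}^2-L^Ch^3.$$

Since $Pd_{\theta^0}^2\lesssim h^4$, Assumption A4 gives (A9). □

The next lemma is a semiparametric counterpart of the expansion of Stone (1977). For a set $S$ of size $q=k+1$, write

$$\ell_i(\theta)=\{Y_i^*-F_{S\setminus\{i\}}(X_i,\theta)\}^2,\qquad \hat\theta_i=\hat\theta_{\alpha,S\setminus\{i\}}.$$

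**Lemma A4.** *If $\alpha=\beta\supseteq\alpha_0$ and $S$ is regular, then*

$$\frac1q\sum_{i\in S}\{\ell_i(\hat\theta_i)-\ell_i(\theta^0)\}=\frac2k\,\mathrm{tr}(W_\alpha^+\Sigma)-(P_S\xi)^\top W_\alpha^+P_S\xi+\tilde O(k^{-11/10}).$$

*Proof.* Let $\hat\theta$ minimize $Q=Q_{S,S}$ on the sphere. By (A9), $\hat\theta-\theta^0\lesssim h^{3/2}$, so $\hat\theta\in\mathcal B$. Then (A8) and (R1) improve this bound to $\tilde O(h^{5/2})$. The same argument applies to every $\hat\theta_i$.

Parametrize the sphere by $\theta=a+(1-\|a\|^2)^{1/2}\theta^0$, with $a\perp\theta^0$. Evaluating (A8) at $\hat\theta$ and at $a=W_\alpha^+P_S\xi$ gives

$$Q(\hat\theta)-Q(\theta^0)=-(P_S\xi)^\top W_\alpha^+P_S\xi+\tilde O(h^{11/2}). \tag{A11}$$

For the rest of the proof let $\|\Delta\|\le h^2$. Put $T=S\setminus\{i\}$, $\nu_i=\nu(U_i)$ and $H=F_S-F_T$. Lemma A2 and (A3) give

$$\nabla\ell_i=-2\xi_i+\tilde O(\nu_i/h),\qquad \partial^r(G_S-G_T)\lesssim\frac{\omega\{(U_i-v)/h\}}{h^rM(v)}. \tag{A12}$$

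By the second bound, the gradient of $\ell_i-\{Y_i^*-F_S(X_i,\theta)\}^2$ is $\tilde O(\nu_i^2/h)$. Its average over $i$ is $\tilde O(h^3)$. Thus (A11) remains true with $q^{-1}\sum_i\ell_i$ in place of $Q$. It remains to replace $\hat\theta$ by $\hat\theta_i$ in the $i$th term.

Direct differentiation yields

$$\nabla(qQ-kQ_{T,T})=\nabla\ell_i-2qP_S\{\eta\nabla H+(g-F_S)\nabla H-H(\nabla F_T-V)-HV\}.$$

We bound the four terms under $qP_S$ using (A12), summing over cells by (A1).

- The first is $\tilde O\{M(U_i)^{-1/2}/h\}$ by (R2).
- The second and third are $\tilde O(\nu_i/h)$, by Lemma A2(a) and the bound $\tilde O(M_J)$ on the cell counts.
- The fourth is $qP(HV)+\tilde O(\nu_i)$ by (R2). Replacing the argument $X^\top\theta$ of $G_S-G_T$ by $U$ makes this expectation zero. The mean value theorem therefore gives $qP(HV)\lesssim\|\Delta\|/h\le\nu_i/h$.

Hence $\nabla(qQ-kQ_{T,T})=-2\xi_i+\tilde O(\nu_i/h)$.

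Since $\xi_i^\top\theta^0=0$, the gradient formulae keep their form in the coordinate $a$. In that coordinate the Hessian of $Q$ is $2W+\tilde O(h)$, by (A7), $W\theta^0=0$ and $\nabla Q\lesssim h^2$. Let $\hat a$ and $\hat a_i$ correspond to $\hat\theta$ and $\hat\theta_i$. The gradients of $Q$ at $\hat a$ and of $Q_{T,T}$ at $\hat a_i$ both vanish. Therefore

$$\hat a_i-\hat a=-q^{-1}\{W_\alpha^+\xi_i+\tilde O(\nu_i/h)\}.$$

By (A12),

$$\ell_i(\hat\theta_i)-\ell_i(\hat\theta)=2q^{-1}\{\xi_i^\top W_\alpha^+\xi_i+\tilde O(\nu_i/h+\nu_i^2/h^2)\}.$$

By (R1) and $P_S\nu^2\lesssim h^4$, the average over $i$ is $2k^{-1}\mathrm{tr}(W_\alpha^+\Sigma)+\tilde O(h^6)$. □

We shall use two elementary identities. For vectors $y_i,z_i$ and averages over all sets $S$ of size $q$,

$$\begin{aligned}
\mathrm{ave}_S(P_Sy)^\top P_Sz&=\bar y^\top\bar z+\frac{n-q}{q(n-1)}(P_ny^\top z-\bar y^\top\bar z),\\
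\mathrm{ave}_S(P_Sy)^\top P_{S^c}z&=\bar y^\top\bar z-\frac1{n-1}(P_ny^\top z-\bar y^\top\bar z)\qquad(q<n).
\end{aligned}\tag{A13}$$

Let $\mathrm{CV}_*$ denote (4) with $\theta^0$ in place of every estimated index.

*Proof of Theorem 1.* Pairs $(T,i)$ with $i\notin T$ correspond bijectively to pairs $(S,i)$ with $i\in S$ and $|S|=k+1$. This representation of leave-$m$-out crossvalidation was also used by Celisse & Mary-Huard (2018). It shows that $\mathrm{CV}_\alpha-\mathrm{CV}_*$ is the average over $S$ of the left-hand side in Lemma A4.

On $\mathcal E$, apply (A13), and apply (R1) to the full sample. Since $(n-q)/\{q(n-1)\}=1/k-1/n+O(k^{-2})$ for $q=k+1$, we obtain

$$\mathrm{CV}_\alpha-\mathrm{CV}_*=\Big(\frac1k+\frac1n\Big)\mathrm{tr}(W_\alpha^+\Sigma)-\bar\xi^\top W_\alpha^+\bar\xi+\tilde O(k^{-11/10}). \tag{A14}$$

Subtract the same formula for $\alpha_0$. □

We need the following consequence of Feller (1943). Let $Z$ be a sum of independent centred variables, each bounded by $\epsilon$, with $\mathrm{var}(Z)=1$. Then, with absolute constants,

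$$\mathrm{pr}(Z>z)=\{1-\Phi(z)\}\exp\{O(\epsilon z^3)\}\qquad(1\le z\le c_0/\epsilon). \tag{A15}$$

*Proof of Theorem 2.* For (i), multiply (5) by $n$. The remainder tends to zero and $1+n/k\to(2-c)/(1-c)$. Also $n^{1/2}\bar\xi\to N(0,\Sigma)$ in distribution, which gives (6).

For (ii), outside the exceptional event of Theorem 1, the event $\mathrm{CV}_\alpha\le\mathrm{CV}_{\alpha_0}$ lies between two events of the form

$$\|\Pi_\alpha^{1/2}\bar\xi\|^2>\{1+o(1)\}\tau_\alpha/k .$$

For a one-dimensional projection, (A15) applies with $\epsilon\lesssim n^{-1/2}$ and $z^2\asymp n/k$, so that $\epsilon z^3=o(n/k)$. Projection on a leading eigenvector of $\Pi_\alpha^{1/2}\Sigma\Pi_\alpha^{1/2}$ gives the lower bound in (7).

For the upper bound, fix $s\in(0,1)$. The norm is at most $(1-s)^{-1}$ times the largest projection on an $s$-net of the unit sphere in the range of $\Pi_\alpha$. Apply (A15) and a union bound, and then let $s\to0$. The exceptional probability $C\exp(-Ln/k)$ is negligible in both bounds.

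For (iii), we may replace $\varepsilon V$ by $\xi$ in (8), because $E\|\varepsilon V-\xi\|^5=O(k^{-10})$. If $T$ is regular and $\hat\theta_{\beta,T}\notin\mathcal B$, the remainder in (8) has norm at least $h^{5/4}/2$. The proportion of such sets is $o_p(k^{-5/2}h^{-25/4})$, so they contribute $o_p(1/k)$ to the criterion.

For the other regular sets, apply (A8) with $S=T^c$. By (A13), the averages of $\|P_T\xi\|^2$ and $\|P_{T^c}\xi\|^2$ are $O_p(1/k)$. Thus (8) and the Cauchy–Schwarz inequality give

$$\mathrm{CV}_\beta-\mathrm{CV}_*=\mathrm{ave}_T\,(P_T\xi)^\top W_\beta^+(P_T\xi-2P_{T^c}\xi)+o_p(1/k).$$

By (A13), this is (A14) with remainder $o_p(1/k)$. The case $c<1$ follows as in (i). If $c=1$, then $k(\mathrm{CV}_\alpha-\mathrm{CV}_{\alpha_0})\to\tau_\alpha>0$ in probability. □

*Proof of Theorem 3.* If $\mathrm{tr}(\Pi_\alpha W^A)=0$, then $1(X\in A)\Pi_\alpha V=0$ almost surely, and so $\Pi_\alpha\zeta=0$. This proves the first assertion. The rest of the proof has three steps.

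*Step 1: the trimmed loss.* For $u\in I_0$, put $t=(U-u)/h$, $\pi_r=P\{K(t)t^r\}$ and

$$f_u=\frac{K(t)(\pi_2-\pi_1t)}{\pi_0\pi_2-\pi_1^2}\{Y^*-g(u)-g'(u)(U-u)\}.$$

Let $T$ be regular. Since $M(u)\asymp kh$, the safeguard is inactive. By (A5), $N_r-k\pi_r\lesssim kh^3$. The sums $\sum_jt_j^rK(t_j)(R_j+\eta_j)$ are also $\tilde O(kh^3)$. Hence (A6) gives

$$G_T(u,\theta^0)-g(u)=P_Tf_u+\tilde O(h^4).$$

Define a function of $(U,Y)$ by

$$f=\int_{I_0}f_u\,E\{1(X\in A)V\mid U=u\}\,\mathrm{pr}(U\in du).$$

Then $f\lesssim1$. Taylor's theorem gives $Pf_u=h^2\{K_1g''(u)/2+o(1)\}$ uniformly on $I_0$, so $2Pf=h^2\{\zeta+o(1)\}$.

Add $1(X\in A)$ and the components of $f$ to the factors allowed in $\psi$. Lemma A1 is unaffected. Let $Q^A$ be the trimmed version of $Q_{T,T^c}$. The proof of (A7) changes in one place: the third term of (A10) now has population value $-P_Tf+\tilde O(h^4)$. On $\mathcal E$, for regular $T$ and $\Delta\lesssim h^{5/2}$, we obtain

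$$Q^A(\theta)-Q^A(\theta^0)=\Delta^\top W^A\Delta-2\Delta^\top P_{T^c}\{1(X\in A)\xi\}+2\Delta^\top(P_T-P)f+2\Delta^\top Pf+\tilde O(h^{11/2}). \tag{A16}$$

*Step 2: the average index error.* Let $\beta$ be $\alpha$ or $\alpha_0$, and put $\Gamma_T=\nabla Q_{T,T}(\theta^0)+2P_T\xi$. For regular $T$, (A7) and the first-order condition on the sphere give

$$\Gamma_T\lesssim h^3,\qquad \hat\theta_{\beta,T}-\theta^0=W_\beta^+(P_T\xi-\Gamma_T/2)+\tilde O(h^{7/2}). \tag{A17}$$

Always $\Gamma_T\lesssim1/h$, and a given $T$ is irregular with probability $O(e^{-L})$. Hence $E\|\Gamma_T\|^2\lesssim h^6$. We show that $E\Gamma_T\lesssim h^4$.

Given all the pairs $(U_j,Y_j)$, the vector $\nabla F_T(X_i,\theta^0)$ is linear in the differences $X_j-X_i$. These have conditional means $\mu(U_j)-\mu(U_i)$. Its conditional mean is therefore $\Lambda(U_i)$, where $\Lambda(u)=\sum_j\dot w_jY_j^*$. Here the dot denotes differentiation of the weights, as functions of $t_l=(U_l-u)/h$, in the direction

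$$\dot t_l=\{\mu(U_l)-\mu(u)\}/h=O(|t_l|),$$

one coordinate of $\mu$ at a time. Splitting at $|t_l|=L$ shows that $\sum_l|t_l|\omega(t_l)\lesssim N$. As in (A3), it follows that $(1+t_j^2)\dot w_j\lesssim\omega(t_j)/N$.

Let $T$ be regular. Where $M(u)$ exceeds the power of $L$ in the proof of Lemma A2, differentiation of $\sum w_j=1$ and $\sum w_jt_j=0$ gives

$$\sum_j\dot w_j=0,\qquad \sum_j\dot w_j(U_j-u)=-\sum_jw_j\{\mu(U_j)-\mu(u)\}\lesssim h^2 .$$

The last bound uses the Lipschitz property of $\mu'$. Also $\sum_j\dot w_j(R_j+\eta_j)\lesssim\nu(u)$ by (R2), just as for $B_2$. Thus $\Lambda\lesssim\nu$ at these points. Elsewhere the same bound follows from $\Lambda\lesssim1\lesssim\nu$.

Now

$$E\Gamma_T=-2E\,P_T\{(g-F_T)\Lambda(U)\}-2E\,P_T\{\eta\Lambda(U)\}.$$

The first term is $\tilde O(h^4)$. In the second, condition on the $U_j$. Only the diagonal products $\eta_i\dot w_iY_i^*$ have non-negligible expectation. They are $\tilde O(1/N)$, and so average to $\tilde O(h^4)$ on regular sets. This proves the claim.

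A U-statistic of order $k$ has variance at most $k/n$ times that of its kernel (Hoeffding, 1948). Therefore $\mathrm{ave}_T\Gamma_T=\tilde O(h^4)+o_p(n^{-1/2})$, and

$$\mathrm{ave}_T(\hat\theta_{\beta,T}-\theta^0)=W_\beta^+\bar\xi+o_p(h^3+n^{-1/2}). \tag{A18}$$

*Step 3: averaging.* Evaluate (A16) at $\hat\theta_{\beta,T}$. In its first three terms, (A17) lets us replace $\Delta$ by $W_\beta^+P_T\xi$, with error $\tilde O(h^{11/2})$. We have $E(\xi f^\top)=0$, because $E(\xi\mid U,Y)=0$. By (A13) and $\Sigma=\sigma^2W$, these three terms average to

$$k^{-1}\sigma^2\mathrm{tr}(W_\beta^+W^A)+o_p(1/k)+O_p(L^C/n).$$

Use (A18) for the fourth term, and subtract the results for the two models. This gives

$$\mathrm{CV}^A_\alpha-\mathrm{CV}^A_{\alpha_0}=k^{-1}\sigma^2\mathrm{tr}(\Pi_\alpha W^A)+h^2\zeta^\top\Pi_\alpha\bar\xi+o_p(k^{-1}+h^2n^{-1/2}).$$

Finally, $n^{1/2}\zeta^\top\Pi_\alpha\bar\xi\to N(0,\sigma^2\zeta^\top\Pi_\alpha\zeta)$ in distribution. The theorem follows along every subsequence on which $n^{1/2}/(kh^2)$ converges in $[0,\infty]$, and hence along the whole sequence. □

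**Lemma A5.** *Let $m\ge c_0n$ and $b_*^2=\min(b^2,L/k)$. If $kb^2$ exceeds a sufficiently large constant, then every candidate $\alpha\not\supseteq\alpha_0$ satisfies*

$$\mathrm{pr}(\mathrm{CV}_\alpha\le\mathrm{CV}_{\alpha_0})\le C\exp(-c_0nb_*^2).$$

*Proof.* Take $\beta=\alpha\cup\alpha_0$, and work on the events $\mathcal E$ for $\beta$ and $\alpha_0$. Every $\hat\theta_{\alpha,T}$ is at distance at least $b$ from $\theta^0$. For regular $T$, use (A8) if $\hat\theta_{\alpha,T}\in\mathcal B$, and (A9) otherwise. In both cases,

$$Q_{T,T^c}(\hat\theta_{\alpha,T})-Q_{T,T^c}(\theta^0)\ge c_0b_*^2-C\|P_{T^c}\xi\|^2-1/k .$$

By (A13) and (R1), $\mathrm{ave}_T\|P_{T^c}\xi\|^2\le\|\bar\xi\|^2+C/m$. By (A14), $\mathrm{CV}_{\alpha_0}-\mathrm{CV}_*\le C/k$. Thus $\mathrm{CV}_\alpha\le\mathrm{CV}_{\alpha_0}$ forces $\|\bar\xi\|^2\ge c_0b_*^2$, where only the coordinates in $\beta$ are counted. Since $Lb_*\to0$, Bernstein's inequality gives the stated bound. That bound also dominates the exceptional probability in Lemma A1. □

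*Proof of Theorem 4.* For (i), there are at most $p^D$ candidates, and eventually $\log p\le n/k$. If $C_*$ is large enough, Lemma A5 and a union bound exclude all candidates that omit a relevant covariate. By (7), the supersets of $\alpha_0$ contribute a probability of at most

$$\sum_{\delta=1}^{D}p^\delta\exp\big[-\{1+o(1)\}\rho\delta n/(2k)\big]\to0.$$

Under the independence condition, $V_a=g'(U)(x_a-Ex_a)$ for $a\notin\alpha_0$. Hence $\Pi_\alpha$ is diagonal, with entries $1/W_{aa}$ for $a\in\alpha\setminus\alpha_0$. All the $\lambda_{\alpha,j}$ equal

$$\lambda=E\{\varepsilon^2g'(U)^2\}/E\{g'(U)^2\},$$

so $\rho=1$. With $Z_a=(n/\Sigma_{aa})^{1/2}\bar\xi_a$, expansion (5) becomes

$$\mathrm{CV}_\alpha-\mathrm{CV}_{\alpha_0}=\frac\lambda n\sum_{a\in\alpha\setminus\alpha_0}(1+n/k-Z_a^2)+\tilde O(k^{-11/10}). \tag{A19}$$

Put $z_\pm=(1+n/k)(1\pm L^Ck^{-1/10})$ with $C$ large. Suppose that (A19) holds for the models concerned. Then $\alpha_0$ beats all its supersets if $\max_aZ_a^2\le z_-$, and it loses to $\alpha_0\cup\{a\}$ if $Z_a^2>z_+$.

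Condition on the responses and the relevant covariates. The $Z_a$ are then independent, and each is a sum of independent centred terms of size $\tilde O(n^{-1/2})$. They have a common conditional variance. By Chebyshev's inequality, it is $1+\tilde O(n^{-1/2})$ with probability tending to one. On that event (A15) gives, uniformly in $a$, the conditional probabilities

$$\mathrm{pr}(Z_a^2>z_\pm\mid\cdot\,)=\pi\exp\{\tilde O(nk^{-11/10})\},\qquad \pi=\mathrm{pr}\{\chi^2(1)>1+n/k\}. \tag{A20}$$

Here $-\log\pi=n/(2k)+O\{\log(2n/k)\}$.

For (ii), consider $p'=\min[\,p-d_0,\lceil\exp\{Ln/(2k)\}\rceil\,]$ of the redundant covariates. By Theorem 1, (A19) holds for all the corresponding one-variable extensions of $\alpha_0$ with probability tending to one. For either value of the minimum, $p'$ times the lower bound in (A20) tends to infinity. Conditional independence then shows that some $Z_a^2$ exceeds $z_+$ with probability tending to one.

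For (iii), pass to a subsequence on which $k\log p/n$ converges in $[0,\infty]$. If the limit is $0$, both sides tend to one, by (i). If it is $\infty$, both tend to zero, by (ii). Otherwise $n/k\asymp\log p\le n^{1/13}$, so the exponent in (A20) tends to zero. With probability tending to one, Lemma A5 excludes all candidates that omit a relevant covariate, and (A19) holds for all the others. Since $\pi<1/2$, conditional independence gives

$$\mathrm{pr}(\hat\alpha=\alpha_0)=[1-\pi\{1+o(1)\}]^{p-d_0}+o(1)=(1-\pi)^{p-d_0}+o(1).\qquad\square$$

*Proof of Corollary 1.* Sufficiency is Theorem 4(i). For necessity, apply Theorem 2(i) along a subsequence on which $m/n\to c<1$. □
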